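# Uniqueness of Trajectories of Second-Order Optimization Flows: The Critical Hölder Exponent Is 0, 1/2 or 1

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask when a continuous-time optimization algorithm that uses the Hessian has only one trajectory from each initial point. The question comes from the flows of Romero and Benosman, which precondition the gradient by the $r$-th power of the Hessian and reach the minimizer of a $C^2$ strongly convex cost at a prescribed time. We answer it for every flow whose velocity is a smooth nonvanishing function of the position, cost, gradient and Hessian. Two algebraic tests sort these flows into three types. Uniqueness holds when the Hessian is continuous, $1/2$-Hölder or Lipschitz, respectively, and the last two exponents are sharp. In particular, unless $r\in\{0,-1\}$, the arrival time is prescribed but the path need not be, on an open set of initial points. The only isotropic flows of the first type are those of Levenberg–Marquardt form. Finally, we show that the cubic-regularized Newton flow has critical exponent exactly $1/2$.

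## 1 Introduction

A continuous-time optimization algorithm is a rule that turns a cost function into a dynamical system. Its convergence is usually certified by a Lyapunov function, which controls all trajectories at once and does not reveal how many there are. For the gradient flow of a $C^2$ cost, the Picard–Lindelöf theorem gives uniqueness. If the rule reads the Hessian, however, the vector field is merely continuous, and the initial point may fail to determine the trajectory.

Finite-time convergence of normalized gradient flows was established by Cortés (2006). Romero and Benosman (2019) then obtained an exactly prescribed settling time, using a family of flows built from arbitrary real powers of the Hessian. They assume only that the cost is $C^2$ and strongly convex near its minimizer. Their theorem is stated for every solution, and they do not discuss whether there can be several.

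Early work on uniqueness for structured non-Lipschitz systems is due to Hartman (1959), who proved it for systems defined by one-forms with continuous exterior derivatives. Frobenius-type theorems at low regularity were later given by Luzzatto, Türeli and War (2016) and by Stepanov and Trevisan (2022).

In optimization, the closest result is that of Attouch and Svaiter (2011). By writing $\nabla^2f(x)\dot x$ as the time derivative of the gradient, they proved that the Levenberg–Marquardt flow is well posed even for nonsmooth convex costs. Attouch, Redont and Svaiter (2013) treated closed-loop damping. More recently, Castera et al. (2023) and Garrido, Pérez-Aros and Vilches (2024) studied the well-posedness of further Newton-like systems. These are sufficient conditions for particular flows. Hölder Hessians are a standard scale for iterative second-order methods (Grapiglia and Nesterov, 2017), but we know of no result that determines how much of this regularity a given flow needs.

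### Statement of Contribution

We determine the sharp Hölder exponent for uniqueness for *every* smooth second-order flow, including the behavior at the critical exponent (Theorem 1). We then find all isotropic flows that need only a continuous Hessian (Theorem 2), and settle the question for the Hessian-power flows (Corollary 1) and the cubic-regularized Newton flow (Section 4).

Uniqueness for the first of our three types is essentially the mechanism of Hartman and of Attouch and Svaiter, and we do not claim it as new. The contributions are its converse, the intermediate exponent $1/2$, and the fact that no other exponent occurs. The proofs borrow the symmetric update of Powell (1970), the bisection estimate from the integration theory of Young (1936), and Osgood's uniqueness argument. Producing a drift from the quadratic effect of small oscillations is a familiar idea from averaging and convex integration.

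## 2 Prescribed Time versus Prescribed Path

Let $n\ge2$. By a *cost* we mean a strongly convex $C^2$ function $f:\mathbb R^n\to\mathbb R$, with minimizer $x^\star$. We write $f\in C^{2,\alpha}$ if $\nabla^2f$ is locally $\alpha$-Hölder. Set $z_f(x)=(x,f(x),\nabla f(x))$. A *second-order flow* is a system

$$\dot x=F\big(z_f(x),\nabla^2f(x)\big),\tag{1}$$

where the rule $F(z,H)$ does not depend on $f$. We denote the gradient component of $z$ by $g$.

Let $c>0$ and $p\in[1,2)$. If $g^\top HF<0$ for $g\ne0$, then multiplying $F$ by $c\|g\|^p/(-g^\top HF)$ leaves the paths unchanged and gives $\frac{d}{dt}\|\nabla f\|=-c\|\nabla f\|^{p-1}$. Every solution from $x_0$ then reaches $x^\star$ at time

$$t^\star=\frac{\|\nabla f(x_0)\|^{2-p}}{c(2-p)}.\tag{2}$$

For $F=-H^rg$, this is the flow of Romero and Benosman:

$$\dot x=-c\|\nabla f(x)\|^p\,\frac{[\nabla^2f(x)]^r\nabla f(x)}{\nabla f(x)^\top[\nabla^2f(x)]^{r+1}\nabla f(x)}.\tag{3}$$

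Its Filippov solutions are classical until they reach $x^\star$. They then stay there, because $\|\nabla f\|$ decreases everywhere else. Any loss of uniqueness must therefore occur away from the minimizer.

We call (1) *deterministic on $f$* if any two solutions with the same initial point agree, forward in time, for as long as both are defined.

**Problem 1.** Given a rule $F$, find the least regularity of the Hessian that makes (1) deterministic on every cost. In particular, does the exponent $r$, which is absent from (2), matter for (3)?

## 3 Three Types of Second-Order Optimization Flows

Let $\mathbb S_{++}$ be the cone of symmetric positive definite $n\times n$ matrices.

**Assumption 1.** $F:\Omega\times\mathbb S_{++}\to\mathbb R^n\setminus\{0\}$ is $C^\infty$, where $\Omega\subseteq\mathbb R^n\times\mathbb R\times\mathbb R^n$ is open and nonempty.

Solutions are considered while $z_f(x)\in\Omega$. In all our examples, $\Omega=\{g\neq0\}$.

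**Definition 1.** The rule $F$ is *secant* if, for all $z,H,H'$,

$$H'F(z,H)=HF(z,H)\quad\Longrightarrow\quad F(z,H')\text{ is parallel to }F(z,H).$$

It is *flat* if, for every $z$, the space

$$W_z=\operatorname{span}\big\{\big(F(z,H),\,HF(z,H)\big):H\in\mathbb S_{++}\big\}\subseteq\mathbb R^{2n}$$

has dimension $n+1$.

Along a solution, $(F,HF)=(\dot x,\frac{d}{dt}\nabla f)$. A secant rule thus keeps its direction when the Hessian is changed in a way that is invisible along the motion. A flat rule imposes $n-1$ linear relations on $(\dot x,\frac{d}{dt}\nabla f)$ whose coefficients do not involve the Hessian.

**Theorem 1.** *Under Assumption 1, every flat rule is secant, and exactly one of the following holds.*

- ***Type I:*** *$F$ is flat. Then (1) is deterministic on every $C^2$ cost.*
- ***Type II:*** *$F$ is secant but not flat. Then (1) is deterministic on every $C^{2,1/2}$ cost. It fails to be deterministic on some cost that is $C^{2,\alpha}$ for all $\alpha<1/2$.*
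- ***Type III:*** *$F$ is not secant. Then (1) is deterministic on every $C^{2,1}$ cost. It fails to be deterministic on some cost that is $C^{2,\alpha}$ for all $\alpha<1$.*

*The counterexamples are $C^\infty$ outside one point and quadratic outside a ball. For $n=2$, they can be chosen so that uniqueness fails from every point of a nonempty open set.*

*Proof.* The proof occupies Appendices A–C. ∎

The following heuristic explains the exponents. Two trajectories at distance $d$ see Hessians that differ by $d^\alpha$. In type III, this can separate them at speed $d^\alpha$. For a secant rule, the first-order effect is a total derivative and does not accumulate. What remains has order $d^{2\alpha}$ in type II and vanishes in type I.

Call a rule $F(g,H)$ on $\{g\ne0\}$ *isotropic* if $F(Qg,QHQ^\top)=QF(g,H)$ for all orthogonal $Q$.

**Theorem 2.** *An isotropic rule satisfying Assumption 1 is deterministic on every $C^2$ cost if and only if, for each $g\neq0$, there are $\beta_0,\beta_1\ge0$, not both zero, such that*

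$$F(g,H)\text{ is parallel to }(\beta_0I+\beta_1H)^{-1}g\quad\text{for all }H\in\mathbb S_{++}.$$

**Corollary 1.** *If $r\in\{0,-1\}$, then (3) is deterministic on every $C^2$ cost. For every other real $r$, every $n\ge2$ and every $\varepsilon>0$, there is a cost $f\in\bigcap_{\alpha<1}C^{2,\alpha}$, with $\|\nabla^2f-I\|\le\varepsilon$ everywhere, such that (3) has more than one solution from each point of a nonempty open set.*

*Proof of Theorem 2 and Corollary 1.* Both are derived from Theorem 1 in Appendix D. ∎

## 4 Example: The Cubic-Regularized Newton Flow

Type II contains the flow whose velocity is the step of Nesterov and Polyak (2006):

$$F(g,H)=\arg\min_u\Big\{g^\top u+\tfrac12u^\top Hu+\tfrac13\|u\|^3\Big\}.$$

The minimizer is the unique solution of $Hu+\|u\|u=-g$. For $g\ne0$ it is nonzero, and it is smooth by the implicit function theorem. If $H'u=Hu$, then $u$ also solves the equation for $H'$. Hence $F$ is secant.

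Suppose this isotropic rule had the form in Theorem 2. Choose $H$ so that $g$ is not an eigenvector, and let $u=F(g,H)$. Then $u$ and $Hu$ are independent, while $\beta_0u+\beta_1Hu$ is parallel to $\|u\|u+Hu$. This forces $\beta_1\neq0$ and $\|u\|=\beta_0/\beta_1$. The same holds with $tH$ in place of $H$, which is impossible because $0<\|F(g,tH)\|\to0$ as $t\to\infty$. The rule is therefore of type II.

Moreover, $g^\top HF=-g^\top H(H+\|F\|I)^{-1}g<0$. The normalization of Section 2 thus gives a flow with the prescribed settling time (2) and critical exponent exactly $1/2$.

## 5 Conclusions and Future Work

We have classified smooth second-order flows by the regularity they need for uniqueness. Although all the flows (3) have the same settling time, only the gradient and Newton directions determine the path on every $C^2$ cost.

The thresholds also matter for smooth costs. Truncating the series in Appendix C gives $C^\infty$ costs whose Hessians are uniformly bounded in each subcritical Hölder norm, and on which paths from arbitrarily close points separate by a fixed amount.

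We have not determined the exact modulus of continuity for type II within logarithmic factors, or whether uniqueness can fail from every initial point. Romero and Benosman also propose a flow based on the sign of the gradient. Theorem 1 applies to it away from its switching surfaces, but its sliding motions would need a separate analysis.

## References

- Attouch, H., Redont, P., and Svaiter, B. F. (2013). Global convergence of a closed-loop regularized Newton method for solving monotone inclusions in Hilbert spaces. *J. Optim. Theory Appl.* 157.
- Attouch, H., and Svaiter, B. F. (2011). A continuous dynamical Newton-like approach to solving monotone inclusions. *SIAM J. Control Optim.* 49.
- Castera, C., Attouch, H., Fadili, J., and Ochs, P. (2023). Continuous Newton-like methods featuring inertia and variable mass. arXiv:2301.08726.
- Cortés, J. (2006). Finite-time convergent gradient flows with applications to network consensus. *Automatica* 42.
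- Garrido, J. G., Pérez-Aros, P., and Vilches, E. (2024). A Newton-type dynamical system for nonsmooth and nonconvex optimization. arXiv:2412.05952.
- Grapiglia, G. N., and Nesterov, Y. (2017). Regularized Newton methods for minimizing functions with Hölder continuous Hessians. *SIAM J. Optim.* 27.
- Hartman, P. (1959). On exterior derivatives and solutions of ordinary differential equations. *Trans. Amer. Math. Soc.* 91.
- Luzzatto, S., Türeli, S., and War, K. (2016). A Frobenius theorem for corank-1 continuous distributions in dimensions two and three. arXiv:1411.5896.
- Nesterov, Y., and Polyak, B. T. (2006). Cubic regularization of Newton method and its global performance. *Math. Program.* 108.
- Powell, M. J. D. (1970). A new algorithm for unconstrained optimization. In *Nonlinear Programming*, Academic Press.
- Romero, O., and Benosman, M. (2019). Finite-time convergence of continuous-time optimization algorithms via differential inclusions. arXiv:1912.08342.
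- Stepanov, E., and Trevisan, D. (2022). On exterior differential systems involving differentials of Hölder functions. *J. Differential Equations* 337.
- Young, L. C. (1936). An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* 67.

# Supplementary Material

## A A Local Normal Form

Translations, orthogonal changes of coordinates, and multiplication of $F$ by a positive smooth scalar all preserve Definition 1 and determinism.

Fix a *base point* $(z_0,H_0)$. Choose coordinates $x=(s,y)\in\mathbb R\times\mathbb R^{n-1}$ in which the position component of $z_0$ is $0$ and $F_1(z_0,H_0)>0$. Near the base point, define

$$v=F/F_1=(1,P),\qquad E(z,H)=(H-H_0)\,v(z,H),\qquad v_0=v(z_0,H_0).$$

While its data stay near the base point, a solution traces a graph over $s$. We call this graph an *orbit*. It satisfies

$$x'(s)=v\big(z_f(x),\nabla^2f(x)\big).\tag{4}$$

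An orbit determines its solution through $dt=ds/F_1$, so it suffices to study uniqueness for (4).

We have $E(z,H_0)=0$, and $D_HE(z,H_0)[S]=Sv(z,H_0)$ maps the symmetric matrices onto $\mathbb R^n$. Hence $(z,H)\mapsto(z,E)$ is a submersion near the base point, and in particular is open there. The linear map

$$\pi(u,w)=(u_1,\,w-H_0u)\in\mathbb R^{1+n}$$

sends $(v,Hv)$ to $(1,E)$. As the base point is arbitrary, we obtain:

$(\ast)$ *For fixed $z$, the vectors $(F,HF)$, with $H$ ranging over any nonempty open set, span at least $n+1$ dimensions.*

We also use Powell's symmetric matrix

$$B(u,e)=\frac{eu^\top+ue^\top}{\|u\|^2}-\frac{e^\top u}{\|u\|^4}\,uu^\top ,$$

which is linear in $e$ and satisfies $B(u,e)u=e$.

**Lemma 1.** *If $F$ is secant, there is a smooth map $\Psi$, defined near $(z_0,0)$, such that $P(z,H)=\Psi(z,E(z,H))$ near the base point.*

*Proof.* Consider the equation

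$$\mu=P\big(z,\,H_0+B((1,\mu),e)\big)$$

for $\mu\in\mathbb R^{n-1}$. At $e=0$, its right side does not depend on $\mu$. The implicit function theorem therefore gives a locally unique smooth solution $\mu=\Psi(z,e)$.

Given $(z,H)$, the matrix $H'=H_0+B(v,E)$ satisfies $H'v=Hv$, so $P(z,H')=P(z,H)$. Thus $\mu=P(z,H)$ solves the equation with $e=E(z,H)$. ∎

**Lemma 2.**

*(a) If $F$ is flat, then it is secant, and $\Psi$ is affine in $e$ near $(z_0,0)$ for every base point.*

*(b) If $F$ is secant but not flat, then $\partial_e^2\Psi(z_0,0)\ne0$ for some base point.*

*(c) If $F$ is not secant, there are a base point and a symmetric $S$ with $Sv_0=0$ and $D_HP(z_0,H_0)[S]\ne0$.*

*Proof.* (a) For $z$ near $z_0$, the map $\pi:W_z\to\mathbb R^{1+n}$ is onto, hence bijective.

Suppose $u=F(z_0,H)$ satisfies $H_0u=Hu$. Then $\pi(u,Hu)=u_1\pi(v_0,H_0v_0)$, so $u=u_1v_0$. Since the base point is arbitrary, $F$ is secant.

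Also, $(v,Hv)=(\pi|_{W_z})^{-1}(1,E)$. For each $z$, this makes $P$ an affine function of $E$.

(b) By $(\ast)$, we can fix $z_0$ with $\dim W_{z_0}>n+1$. We omit $z_0$ from the notation.

Suppose that $\Psi$ were affine near $0$ for every $H_0$. Near each $H_0$, the vector $(v,Hv)=(v,H_0v+E)$ would be affine in $E$, and so would lie in a subspace of dimension $n+1$. By $(\ast)$, the subspaces of overlapping neighborhoods coincide. Since $\mathbb S_{++}$ is connected, this gives $\dim W_{z_0}=n+1$, a contradiction.

Consequently, for some $H_0$, there are matrices $H_*$ arbitrarily close to $H_0$ with $D^2\Psi(E(H_*))\neq0$. Let $\Psi_*$ be the map of Lemma 1 at such an $H_*$, in the same coordinates. For small $e$,

$$\Psi_*(e)=\Psi(G(e)),\qquad G(e)=e+(H_*-H_0)(1,\Psi_*(e)),$$

and $G(0)=E(H_*)$. The map $G$ has the smooth left inverse $e\mapsto e-(H_*-H_0)(1,\Psi(e))$, so $DG(0)$ is invertible.

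If $D^2\Psi_*(0)=0$, then $D^2G(0)=0$, and the chain rule gives $D^2\Psi(G(0))=0$. This is a contradiction, so $(z_0,H_*)$ is the required base point.

(c) Suppose there are no such base point and $S$, and let $u=F/\|F\|$. Then $Su=0$ implies $D_Hu[S]=0$ everywhere. For any symmetric $S$, the matrix $S-B(u,Su)$ annihilates $u$. On compact sets, therefore,

$$\|D_Hu[S]\|=\|D_Hu[B(u,Su)]\|\le C\|Su\|.$$

Now let $S=H'-H$ annihilate $u(z,H)$, and put $U(\tau)=u(z,H+\tau S)$ for $0\le\tau\le1$. Then $\|U'(\tau)\|\le C\|S(U(\tau)-U(0))\|$, so $U$ is constant by Grönwall's inequality. Hence $F$ is secant, a contradiction. ∎

## B Proof of Theorem 1: Uniqueness

For $f\in C^{2,1}$, the field in (1) is locally Lipschitz. This settles type III.

Now let $F$ be secant. It suffices to show that two orbits $x=(s,y)$ and $\tilde x=(s,\tilde y)$ with a common starting point agree on some interval $[0,\sigma]$, where $0<\sigma\le1$. Take the data of $f$ at that point as base point, and put $h(x)=\nabla f(x)-H_0x$.

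Along either orbit, the derivative of $h$ with respect to $s$ equals $E$. Lemma 1 thus gives

$$y'=\Psi\big(z_f(x),(h\circ x)'\big),$$

and likewise for $\tilde y$. Define

$$\delta=\tilde y-y,\qquad \eta=h(\tilde x)-h(x),\qquad M=\partial_e\Psi\big(z_f(x),(h\circ x)'\big).$$

Then

$$\eta=K\delta,\qquad K(s)=\int_0^1D_yh\big(x+\tau(\tilde x-x)\big)\,d\tau .$$

The function $K$ is continuous and $K(0)=0$. Hence $\varepsilon=\max_{[0,\sigma]}\|K\|$ tends to zero with $\sigma$. Taylor's formula gives

$$\delta'=M\eta'+\rho,\qquad\|\rho\|\le C\big(\|\delta\|+\|\eta'\|^2\big).\tag{5}$$

All constants $C$ in this appendix remain valid when $\sigma$ is decreased.

**Type I.** By Lemma 2(a), the quadratic term in (5) is absent. Also, $M$ is a smooth function of $z_f(x)$ alone, so it is $C^1$ in $s$. Integration by parts gives

$$\delta(s)=M(s)K(s)\delta(s)+\int_0^s(\rho-M'K\delta).$$

For small $\sigma$, we have $\|MK\|\le1/2$, and so $\|\delta(s)\|\le C\int_0^s\|\delta\|$. Grönwall's inequality gives $\delta=0$.

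**Type II.** Let $f\in C^{2,1/2}$. Then $M$ and $K$ are $1/2$-Hölder. Since $\eta'$ is the difference between the values of $E$ on the two orbits,

$$\|\eta'\|\le C\|\delta\|^{1/2},\qquad\text{and hence}\qquad\|\rho\|\le C\|\delta\|.$$

Suppose that $\delta\not\equiv0$ on $[0,\sigma]$. For each large integer $k$, let $s_k$ be the first point at which $\|\delta\|=2^{-k}$. Fix $k$ and put

$$d=2^{-k},\qquad \omega(\ell)=\ell^{1/2}+k\ell,\qquad [u]=\sup_{0\le a<b\le s_k}\frac{\|u(b)-u(a)\|}{\omega(b-a)}.$$

Both $[\delta]$ and $[\eta]$ are finite, because these functions are $C^1$. The constants below do not depend on $k$. From $\eta=K\delta$ and $\|\delta\|\le d$ on $[0,s_k]$, we get

$$[\eta]\le\varepsilon[\delta]+Cd.\tag{6}$$

For an interval $[a,b]\subseteq[0,s_k]$ with length $\ell$ and midpoint $\bar s$, define

$$R(a,b)=\int_a^b\big(M(s)-M(a)\big)\eta'(s)\,ds.$$

Then

$$R(a,b)=R(a,\bar s)+R(\bar s,b)+\big(M(\bar s)-M(a)\big)\big(\eta(b)-\eta(\bar s)\big).$$

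Apply this identity through $k$ generations of bisection. The product terms of generation $j$ contribute at most

$$C\,2^j(2^{-j}\ell)^{1/2}\,[\eta]\,\omega(2^{-j}\ell)=C[\eta]\big(\ell+k2^{-j/2}\ell^{3/2}\big).$$

The $2^k$ remaining integrals contribute at most

$$C\,2^k(2^{-k}\ell)^{3/2}d^{1/2}\le Cd\ell.$$

Summing gives $\|R(a,b)\|\le C[\eta]k\ell+Cd\ell$. Integrating (5) now yields

$$\|\delta(b)-\delta(a)\|\le\|M(a)\|\,\|\eta(b)-\eta(a)\|+\|R(a,b)\|+Cd\ell\le C([\eta]+d)\,\omega(\ell).$$

Together with (6), this gives $[\delta]\le C\varepsilon[\delta]+Cd$. We may choose $\sigma$ at the outset so that $C\varepsilon\le1/2$. Then $[\delta]\le Cd$, and

$$d/2\le\|\delta(s_k)-\delta(s_{k+1})\|\le Cd\,\omega(s_k-s_{k+1}).$$

It follows that $s_k-s_{k+1}\ge1/(Ck)$ for all large $k$. This contradicts $\sum_k(s_k-s_{k+1})\le\sigma$. Hence $\delta=0$. ∎

## C Proof of Theorem 1: Non-Uniqueness

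Put $m=2$ in type II and $m=1$ in type III, and take the base point given by Lemma 2. Let $q$ be the quadratic with $z_q(0)=z_0$ and Hessian $H_0$. Its orbits follow the smooth field $V(x)=v(z_q(x),H_0)$.

We will add to $q$ a sequence of small bumps that one orbit crosses and another avoids.

### C.1 The effect of one bump

Given $\psi\in C_c^\infty(\{0<s<1\})$, a point $\zeta$, a size $\lambda>0$ and an amplitude $a$, let

$$\phi_{\zeta,\lambda,a}(x)=a\lambda^2\,\psi\big((x-\zeta)/\lambda\big).$$

Let $T(\zeta,\lambda,a)$ be the point at which the orbit of $q+\phi_{\zeta,\lambda,a}$ from $\zeta$ reaches $s=\zeta_1+\lambda$.

**Lemma 3.** *There are a function $\psi$ and a vector $\nu\ne0$ with $\nu_1=0$ such that $T$ is defined and continuous for small arguments, and*

$$T(\zeta,\lambda,a)=\zeta+\lambda\big[V(\zeta)+a^m(\nu+o(1))+O(\lambda)\big].$$

*Here $o(1)\to0$ as $(\zeta,a)\to0$, and the $O(\lambda)$ term is uniform.*

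*Proof.* Write the orbit as $\zeta+\lambda\xi(\tau)$, for $0\le\tau\le1$. Then $\xi(0)=0$ and

$$\xi'=v\Big(z_q(\zeta+\lambda\xi)+\big(0,\,a\lambda^2\psi(\xi),\,a\lambda\nabla\psi(\xi)\big),\ H_0+a\nabla^2\psi(\xi)\Big).$$

This equation is smooth in $(\zeta,\lambda,a)$, including at $\lambda=0$. At zero parameters, its solution is $\tau v_0$. Smooth dependence gives the existence and continuity of $T$. It also lets us set $\lambda=0$, at the price of an error $O(\lambda)$ in $\xi(1)$. It remains to study

$$\xi'=v\big(z,\,H_0+a\nabla^2\psi(\xi)\big),\qquad z=z_q(\zeta).$$

For $a=0$, we have $\xi(1)=V(\zeta)$.

*Case $m=1$.* Take $S$ from Lemma 2(c). Choose $\chi\in C_c^\infty(\{0<s<1\})$ with $\int_0^1\chi(\tau v_0)\,d\tau=1$, and let $\psi(x)=\frac12\chi(x)\,x^\top Sx$.

Since $Sv_0=0$, we have $\nabla^2\psi(\tau v_0)=\chi(\tau v_0)S$. At $(\zeta,a)=0$, therefore,

$$\partial_a\xi(1)=\big(0,\,D_HP(z_0,H_0)[S]\big).$$

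This vector is the required $\nu$.

*Case $m=2$.* By Lemma 2(b), we can choose $w$ so that

$$\nu=\big(0,\,\partial_e^2\Psi(z_0,0)[w,w]\big)\ne0.$$

Choose $\theta\in C_c^\infty(0,1)$ with $\int(\theta'')^2=2$, and $\chi\in C_c^\infty(\mathbb R^n)$ equal to $1$ near the segment $[0,v_0]$. Set

$$\psi(x)=\chi(x)\big[\theta(s)\,w^\top v_0+\theta'(s)\,w^\top(x-sv_0)\big].$$

Then $\nabla\psi(\tau v_0)=\theta'(\tau)w$. By Lemma 1,

$$\xi'=(1,\Psi(z,e)),\qquad e(\tau)=a\frac{d}{d\tau}\nabla\psi(\xi(\tau)).$$

Because $\nabla\psi$ vanishes on $s=0$ and on $s=1$, we have $\int_0^1e\,d\tau=0$ exactly. Moreover, $e=a(\theta''w+o(1))$ uniformly in $\tau$.

Expand $\Psi(z,\cdot)$ to second order and integrate. The linear term disappears, leaving $\xi(1)=V(\zeta)+a^2(\nu+o(1))$. ∎

The vector $\nu$ is not parallel to $V(0)$. The flow-box theorem therefore gives a smooth scalar function $Y$ near $0$ with

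$$Y(0)=0,\qquad \nabla Y^\top V\equiv0,\qquad \nabla Y(0)^\top\nu=1.$$

Lemma 3 implies

$$Y(T(\zeta,\lambda,a))-Y(\zeta)=\lambda\big[a^m(1+o(1))+O(\lambda)\big].\tag{7}$$

### C.2 A chain of bumps

Let $J$ be a large integer, and set

$$\lambda_j=\frac1{j\log^2j},\qquad a_j=\Big(\frac{\log j}{j}\Big)^{1/m},\qquad s_j=\sum_{i>j}\lambda_i .$$

We first find points $\zeta_j$, with first coordinate $s_j$, such that

$$\zeta_{j-1}=T(\zeta_j,\lambda_j,a_j)\quad(j\ge J),\qquad \|\zeta_j\|\le Cs_j.$$

For $N>J$, start from $\zeta_N=(s_N,0)$ and apply the recursion down to index $J-1$. Since $\|T(\zeta,\lambda,a)-\zeta\|\le C\lambda$, the bound holds by induction, with $C$ independent of $J$ and $N$. For large $J$, all steps are therefore defined. A diagonal subsequence as $N\to\infty$, together with the continuity of $T$, gives the infinite sequence.

Define

$$f=q+\sum_{j\ge J}\phi_j,\qquad\phi_j=\phi_{\zeta_j,\lambda_j,a_j}.$$

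*Regularity.* The support of $\phi_j$ lies in the slab $s_j<s<s_{j-1}$, within distance $C\lambda_j$ of $\zeta_j$. The supports are thus disjoint and accumulate only at $0$.

Since $\|\phi_j\|_{C^2}\le Ca_j\to0$, the series converges in $C^2$, and its sum is arbitrarily small in $C^2$ for large $J$. Hence $f$ is a cost, smooth away from $0$ and quadratic outside a ball.

The $\alpha$-Hölder seminorm of $\nabla^2\phi_j$ is at most

$$Ca_j\lambda_j^{-\alpha}=C\,j^{\alpha-1/m}(\log j)^{2\alpha+1/m},$$

which is bounded in $j$ when $\alpha<1/m$. Any pair of points meets at most two supports. Therefore $f\in C^{2,\alpha}$ for all $\alpha<1/m$.

*The first orbit.* The crossings from $\zeta_j$ to $\zeta_{j-1}$ join to form an orbit of $f$ on $(0,s_{J-1}]$. It tends to $0$ as $s\downarrow0$. Since the field in (4) is continuous, it extends to an orbit starting at $0$.

We have $\lambda_j/a_j^m\to0$ and $Y(\zeta_j)\to0$. For large $J$, summing (7) therefore gives

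$$Y(\zeta_j)\ge\frac12\sum_{i>j}\lambda_ia_i^m=\frac12\sum_{i>j}\frac1{i^2\log i}\ge\frac1{8j\log(2j)}.$$

The ratio of the last expression to $\lambda_j$ tends to infinity. For large $J$, it follows that $Y>0$ on the support of every $\phi_j$.

*The second orbit.* The orbit of $q$ from $0$ lies in $\{Y=0\}$, so it misses every support. Along it, $f$ and $q$ have the same value, gradient and Hessian. It is therefore also an orbit of $f$. It contains none of the points $\zeta_j$, so it differs from the first.

### C.3 An open set of initial points in the plane

Repeat the construction at the same base point for $-F$, with $s$ replaced by $-s$. The conditions in Lemma 2(b) and (c) are preserved by this reflection. The new bumps lie in $\{s<0\}$. Adding them to $f$ keeps the two outgoing orbits and produces two distinct orbits arriving at $0$.

If $n=2$, the region near $0$ strictly between these incoming graphs is open and nonempty. By Peano's theorem, an orbit starts from each of its points. This orbit must meet one of the two graphs no later than $s=0$. It can follow that graph to $0$ and then continue along either outgoing orbit. This completes the proof of Theorem 1. ∎

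## D Proofs of Theorem 2 and Corollary 1

**Theorem 2.** By Theorem 1, we must show that the stated form is equivalent to flatness.

If $F$ has that form, then

$$W_g\subseteq\{(u,w):\beta_0u+\beta_1w\in\mathbb Rg\}.$$

The right side has dimension $n+1$, so $F$ is flat by $(\ast)$.

Conversely, let $F$ be flat and fix $g$. By isotropy, $W_g$ is invariant under $(u,w)\mapsto(Qu,Qw)$ for every orthogonal $Q$ fixing $g$. Also, $F(g,tI)$ is fixed by all such $Q$, so it is parallel to $g$. Thus $W_g$ contains $(g,tg)$ for all $t>0$, and

$$W_g=(\mathbb Rg\times\mathbb Rg)\oplus W',$$

where $W'\subseteq g^\perp\times g^\perp$ is invariant and has dimension $n-1$.

Take a nonzero $(u,w)\in W'$, and a unit vector $e\in g^\perp$ that is not orthogonal to both $u$ and $w$. Subtracting from $(u,w)$ its reflection across $e^\perp$ gives a nonzero element of $W'$ of the form $(\beta_1e,-\beta_0e)$. By invariance and a dimension count,

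$$W'=\{(\beta_1\xi,-\beta_0\xi):\xi\in g^\perp\}.$$

Therefore $(\beta_0I+\beta_1H)F(g,H)\in\mathbb Rg$ for all $H$.

Suppose that $\beta_0\beta_1<0$. Put $t=-\beta_0/\beta_1$, take $H=tI+\varepsilon S$, and let $\varepsilon\to0$. This gives $SF(g,tI)\in\mathbb Rg$ for every symmetric $S$, which is impossible because $F\neq0$ and $n\ge2$.

After a common change of sign, we thus have $\beta_0,\beta_1\ge0$. The matrix $\beta_0I+\beta_1H$ is then invertible, and the stated form follows. ∎

**Corollary 1.** The cases $r\in\{0,-1\}$ follow from Theorem 2. For the other cases we may work with $F=-H^rg$, which has the same paths as (3).

First let $n=2$. For $\tau>0$, take

$$H_0=\begin{pmatrix}e^\tau&0\\0&e^{-\tau}\end{pmatrix},\qquad g=-\begin{pmatrix}e^{-r\tau}\\e^{r\tau}\end{pmatrix},\qquad S=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

Then $F(g,H_0)=v_0=(1,1)$ and $Sv_0=0$. The derivative of a matrix function at a diagonal matrix multiplies each entry of $S$ by the corresponding divided difference. Hence

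$$\frac{d}{dt}(H_0+tS)^r\Big|_{t=0}=\begin{pmatrix}re^{(r-1)\tau}&-\Delta\\-\Delta&re^{-(r-1)\tau}\end{pmatrix},\qquad\Delta=\frac{\sinh r\tau}{\sinh\tau}.$$

For $P=F_2/F_1$, this gives

$$D_HP[S]=2r\sinh\tau+\frac{2\sinh^2r\tau}{\sinh\tau}=2r(r+1)\tau+O(\tau^3).$$

When $r\notin\{0,-1\}$, this is nonzero for all small $\tau>0$. Appendix C, with $m=1$, then gives a planar cost $f_2\in\bigcap_{\alpha<1}C^{2,\alpha}$ with non-unique paths from every point of a nonempty open set $U$. Taking $\tau$ small and then $J$ large ensures that $\|\nabla^2f_2-I\|\le\varepsilon$.

For $n>2$, set

$$f(x)=f_2(x_1,x_2)+\tfrac12\sum_{i>2}x_i^2.$$

The system $\dot x=-[\nabla^2f]^r\nabla f$ splits into the planar system and the equations $\dot x_i=-x_i$ for $i>2$. It therefore has distinct paths from every point of $U\times\mathbb R^{n-2}$, and so does (3). ∎
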